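\documentclass{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}
\newcommand{\OPT}{\mathrm{OPT}}

\title{The Utilitarian Price of Cardinality\\ for Any Number of Agents, Goods and Categories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The utilitarian price of cardinality is the largest factor by which social welfare can fall when agents with normalized additive utilities may each take only a limited number of goods from each category. Lam, Li and Sun (AAAI 2025) bounded it by $\frac12\bigl(1+\sqrt{1+(m-1)/k}\bigr)$ for one category with $m$ goods and cap $k$, and showed that the bound is tight when the square root is an integer. They left open its exact value for several categories and three or more agents. We determine the price for every number of agents, all category sizes and all feasible caps. For one category the answer is in closed form. For several it is an explicit maximum, computable in time polynomial in the number of agents and the binary length of the sizes and caps. The proof shows that the worst case is attained when each agent spreads her utility evenly over a set of goods. This remains true under arbitrary agent-specific loopless matroid constraints, if goods may be left unassigned. We also obtain the exact price of balancedness for any number of agents and categories. With one category and $n$ agents it is the maximum of $n(s+1)/(n+s^2)$ over integers $0\le s<n$.
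\end{abstract}

\section{Introduction}

Quotas are a simple way to spread indivisible resources among their users. A department limits the number of seminars in which a student may enrol, and a league limits the number of players that a team may sign at each position. Such rules can be enforced without asking anyone for preferences. Their drawback is that a good may not reach the agent who values it most.

Lam, Li and Sun \cite{LLS} measure this loss by the \emph{price of cardinality}, the worst-case ratio of the optimal welfare to the best welfare that respects the caps. They sought exact values, so that a planner can compare one choice of caps with another, and they found them in all cases for egalitarian welfare.

The utilitarian case has remained incomplete. Their main theorem bounds the price for one category with $m$ goods and cap $k$ by
\begin{equation}\label{eq:LLS}
\frac12\left(1+\sqrt{1+\frac{m-1}{k}}\right).
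\end{equation}
They show that \eqref{eq:LLS} is attained when $m=k(c^2-1)+1$ for an integer $c\ge2$, and is otherwise within an additive $1$ of the price. For several categories with sizes $m_j$ and caps $k_j$, they solve the case of two agents. For more agents they prove the bound $\max_j m_j/k_j$, which is tight when at least as many categories attain this maximum as there are agents. They pose the general case as an open problem.

\begin{quote}
\emph{Given the number of agents, the category sizes and the caps, what exactly is the utilitarian price of cardinality, and which utilities attain it?}
\end{quote}

\subsection{Our Contribution}

We answer this question for all feasible parameters. As in \cite{LLS}, utilities are nonnegative, additive and normalized.

\paragraph{Single category.}
Theorem~\ref{thm:single} gives the price in closed form for all $m$ and $k$. It is strictly below \eqref{eq:LLS} outside the cases in which \cite{LLS} proved tightness. Proposition~\ref{prop:hetero} allows each agent her own cap.

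\paragraph{Multiple categories.}
Theorem~\ref{thm:multi} gives the price for any number of agents and categories, and Proposition~\ref{prop:compute} shows how to evaluate it efficiently. The price is the larger of two terms. One extends the single-category construction. The other comes from profiles in which one agent's desired set may lie inside another's. Behind this result is Theorem~\ref{thm:general}, which also determines the price of arbitrary agent-specific loopless matroid constraints when goods may be left unassigned.

\paragraph{Balanced allocations.}
Theorem~\ref{thm:balanced} gives the exact price of dividing each of $h$ categories as evenly as possible among $n$ agents, in the worst case over category sizes. For fixed $h$ it is $\frac12\sqrt{nh}+O(1)$. When $h\ge2$ and $m_j=nk_j$, the bound of \cite{LLS} is $n$.

\medskip
The single-category bound of \cite{LLS} is proved by greedily repairing an optimal allocation. We instead take an optimal dual solution of the constrained problem and split it into two parts, one for each family of worst-case profiles.

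\subsection{Related Work}

The price of fairness is due to Bertsimas et al.\ \cite{BFT} and Caragiannis et al.\ \cite{CKKK}. Kurz \cite{Kurz} studied its dependence on the number of goods. Bei et al.\ \cite{BLMS} proved that the price of balancedness with one category is $\Theta(\sqrt n)$, and $4/3$ for two agents. Benabbou et al.\ \cite{BCHSZ} bounded the welfare lost to diversity quotas in assignment problems.

The closest work is \cite{LLS}. Our first family of worst-case profiles is their construction, with the sets chosen optimally. The second generalizes a familiar construction in which some agents want disjoint blocks and the others value all goods equally; see \cite[Theorem~3.1]{BLMS}. Reading dual variables as prices of goods is classical \cite{SS}.

A separate line of research asks whether envy-based fairness can be achieved under these constraints. It covers category caps \cite{BB}, common and agent-specific matroids \cite{CES,DFS}, and balancedness \cite{CRDS,KM}.

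\section{Preliminaries}\label{sec:prelim}

Let $N=\{1,\dots,n\}$ be a set of $n\ge2$ agents and $M$ a set of $m\ge1$ goods. A \emph{profile} $u$ gives each agent $i$ a nonnegative additive utility function with $u_i(M)=1$. Agent $i$ is \emph{uniform on} a nonempty set $S$ if she values each good of $S$ at $1/|S|$. We write $z^+=\max\{z,0\}$, and $v(S)=\sum_{g\in S}v(g)$ for a vector $v$ indexed by goods.

An \emph{allocation} is a partition $(A_1,\dots,A_n)$ of $M$ into possibly empty bundles, and its \emph{welfare} is $\sum_i u_i(A_i)$. The optimal welfare is $\OPT(u)=\sum_g\max_i u_i(g)$.

The goods form disjoint categories $C_1,\dots,C_h$ of sizes $m_j\ge1$. Category $j$ has an integer cap $k_j$, which is \emph{feasible} if $nk_j\ge m_j$. An allocation is \emph{cardinal} if $|A_i\cap C_j|\le k_j$ for all $i,j$.

\begin{definition}
Fix $n$, the category sizes and feasible caps. The \emph{(utilitarian) price of cardinality} is the supremum, over profiles $u$, of $\OPT(u)$ divided by the largest welfare of a cardinal allocation.
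\end{definition}

\paragraph{Capacity functions.}
Our arguments apply to a wider class of constraints. A \emph{capacity function} is a monotone function $r_i:2^M\to\mathbb R_{\ge0}$ that vanishes exactly on the empty set. Given one for each agent, let
\[
W(u)=\max\Bigl\{\sum_{i,g}u_i(g)x_i(g)\ :\ x\ge0,\ \ \sum_i x_i(g)\le1\ \ \forall g,\ \ x_i(S)\le r_i(S)\ \ \forall i,S\Bigr\}.
\]
Define $\rho=\sup_u\OPT(u)/W(u)$, and $\delta_i(S)=r_i(S)/|S|$ for $S\neq\emptyset$. We use two special cases.

\begin{itemize}
\item \emph{Category caps.} If agent $i$ has a real cap $k_{ij}>0$ in category $j$, take $r_i(S)=\sum_{j:S\cap C_j\ne\emptyset}k_{ij}$. The capacity constraints are then equivalent to $x_i(C_j)\le k_{ij}$ for all $i,j$. If the caps are integers, the program has an integral optimum, because the incidence matrix of a bipartite graph is totally unimodular \cite{Sch}. If also $\sum_i k_{ij}\ge m_j$ for all $j$, any unassigned goods fit into the unused capacity. Thus $W(u)$ is the best welfare of an allocation that respects the caps, and $\rho$ is the price of cardinality.

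\item \emph{Matroids.} Let $r_i$ be the rank function of a loopless matroid on $M$. The intersection of two matroid polytopes is integral \cite{Edm}. Apply this on $N\times M$ to the direct sum of the agents' matroids and the partition matroid that uses each good at most once. It shows that $W(u)$ is the best welfare of disjoint independent bundles, which need not cover $M$.
\end{itemize}

\paragraph{Certificates.}
A \emph{certificate} for $u$ consists of numbers $p(g)\ge0$ for $g\in M$, and $y_{iS}\ge0$ for $i\in N$ and $\emptyset\ne S\subseteq M$, such that
\[
p(g)+\sum_{S\ni g}y_{iS}\ge u_i(g)\qquad\text{for all }i,g.
\]
Its \emph{cost} is $p(M)+\sum_{i,S}y_{iS}r_i(S)$. By linear programming duality, the minimum cost is $W(u)$. A certificate is \emph{reduced} if, for all $i$ and $g$,
\[
p(g)\le\max_\ell u_\ell(g)\qquad\text{and}\qquad\sum_{S\ni g}y_{iS}=(u_i(g)-p(g))^+.
\]

\begin{lemma}\label{lem:reduce}
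If $(p,y)$ is an optimal certificate, there is a reduced optimal certificate $(p',y')$ with $p'(g)=\min\{p(g),\max_\ell u_\ell(g)\}$ for all $g$.
\end{lemma}
\begin{proof}
Replacing $p$ by $p'$ preserves feasibility and does not raise the cost. Now treat the pairs $(i,g)$ in turn. If $\sum_{S\ni g}y_{iS}$ exceeds $(u_i(g)-p'(g))^+$, move the excess weight from sets $S\ni g$ to the corresponding sets $S\setminus\{g\}$, discarding weight moved to the empty set. The sums for all other pairs are unchanged. The cost does not rise, since $r_i$ is monotone.
\end{proof}

Finally, for integers $1\le s\le b$, let $\varphi(b,s)$ be the minimum of $\sum_{i=1}^s1/a_i$ over positive integers $a_i$ with sum at most $b$. Set $\varphi(b,0)=0$. By convexity the minimum splits $b$ as evenly as possible, so
\begin{equation}\label{eq:phi}
\varphi(b,s)=\frac{(2q+1)s-b}{q(q+1)}\ \ge\ \frac{s^2}{b},\qquad\text{where } q=\lfloor b/s\rfloor .
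\end{equation}
For fixed $s$, we have $b\,\varphi(b,s)\to s^2$ as $b\to\infty$.

\section{Single Category}\label{sec:single}

We begin with one category and a common cap $k$.

\begin{theorem}\label{thm:single}
Let $2\le m\le nk$, and put
\[
f(s)=\frac{1+s}{1+k\,\varphi(m-1,s)},\qquad
q^*=\Bigl\lceil k-\tfrac12+\sqrt{(k-\tfrac12)^2+km}\,\Bigr\rceil .
\]
The price of cardinality is exactly
\[
\max\left\{f\left(\Bigl\lfloor\frac{m-1}{q^*}\Bigr\rfloor\right),\ f\left(\Bigl\lceil\frac{m-1}{q^*}\Bigr\rceil\right)\right\}.
\]
\end{theorem}
\begin{proof}
The price is at least the quantity $\alpha$ defined below by Lemma~\ref{lem:lower}, and equals it by Lemma~\ref{lem:slack}(a). Lemma~\ref{lem:evaluate} evaluates $\alpha$.
\end{proof}

To compare this with \eqref{eq:LLS}, note that for $L>0$ and $s\ge0$, differentiation gives
\begin{equation}\label{eq:calc}
\frac{1+s}{1+s^2/L}\le\frac12\bigl(1+\sqrt{1+L}\bigr),
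\end{equation}
with equality only at $s=\sqrt{1+L}-1$. Take $L=(m-1)/k$ and use \eqref{eq:phi}. It follows that the price is strictly below \eqref{eq:LLS} unless $m=k(c^2-1)+1$ for an integer $c$. For example, when $m=50$ and $k=8$, the construction and upper bound of \cite{LLS} place the price between $1.719$ and $1.835$. Its value is $f(2)=225/124\approx1.815$.

We prove the next two lemmas for arbitrary capacity functions, since Section~\ref{sec:multi} needs them as well. Let
\begin{equation}\label{eq:alpha}
\alpha=\max\ \frac{1+|T|}{1+\sum_{i\in T}\delta_i(B_i)},
\end{equation}
where the maximum is over proper subsets $T\subsetneq N$ and pairwise disjoint nonempty sets $(B_i)_{i\in T}$ whose union is a proper subset of $M$. The choice $T=\emptyset$ is allowed, so $\alpha\ge1$.

\begin{lemma}\label{lem:lower}
Some profile in which every agent is uniform on a set has $\OPT(u)/W(u)\ge\alpha$.
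\end{lemma}
\begin{proof}
Take a maximizer in \eqref{eq:alpha} and a good $g$ outside all the $B_i$. Make each $i\in T$ uniform on $B_i$, and all other agents uniform on $\{g\}$. Then $\OPT(u)=1+|T|$. In the program for $W(u)$, agent $i\in T$ gains at most $\delta_i(B_i)$, and the others gain at most $1$ in total.
\end{proof}

For the upper bound, fix a profile $u$, a welfare-maximizing allocation $(A_1,\dots,A_n)$, and a reduced optimal certificate $(p,y)$. Write
\[
P=p(M),\qquad P_i=p(A_i),\qquad w_i(g)=(u_i(g)-p(g))^+,\qquad c_i=\sum_S y_{iS}r_i(S).
\]
For $g\in A_i$ we have $u_i(g)=\max_\ell u_\ell(g)\ge p(g)$, so $w_i=u_i-p$ on $A_i$. Hence
\begin{equation}\label{eq:values}
\OPT(u)=P+\sum_i w_i(A_i),\qquad W(u)=P+\sum_i c_i .
\end{equation}
Put $\theta=(1-P)^+$. We have $u_i-p\le w_i\le u_i$ on all of $M$, so normalization gives
\begin{equation}\label{eq:mass}
\theta\le w_i(M)\le1-P_i .
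\end{equation}
We set aside exactly $\theta$ of the mass of each $w_i$. That is, let $\tau_i=\theta/w_i(M)\in(0,1]$ if $\theta>0$, and $\tau_i=0$ otherwise. The next lemma shows that $\alpha$ accounts for everything else.

\begin{lemma}\label{lem:key}
$\displaystyle P+\sum_i(1-\tau_i)w_i(A_i)\ \le\ \alpha\Bigl(P+\sum_i(1-\tau_i)c_i\Bigr).$
\end{lemma}
\begin{proof}
Let $N'$ be the set of agents with $A_i\neq\emptyset$, and let $z_i=(1-\tau_i)w_i(A_i)$. By \eqref{eq:mass} and $1-\theta\le P$,
\begin{equation}\label{eq:z}
z_i\le w_i(M)-\theta\le P-P_i=\sum_{\ell\in N'\setminus\{i\}}P_\ell .
\end{equation}
For $i\in N'$, choose a nonempty $B_i\subseteq A_i$ that minimizes $\delta_i$, and put $d_i=\delta_i(B_i)$. Every set $S$ satisfies $r_i(S)\ge r_i(S\cap A_i)\ge d_i|S\cap A_i|$. Since the certificate is reduced,
\begin{equation}\label{eq:c}
c_i\ge d_i\sum_S y_{iS}|S\cap A_i|=d_i\,w_i(A_i).
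\end{equation}

Let $e_i=(1-\alpha d_i)^+$. For $\ell\in N'$, consider $T=\{i\in N'\setminus\{\ell\}:e_i>0\}$. It omits agent $\ell$, and the sets $(B_i)_{i\in T}$ miss the nonempty bundle $A_\ell$. So \eqref{eq:alpha} gives $1+|T|\le\alpha(1+\sum_{i\in T}d_i)$, that is,
\begin{equation}\label{eq:e}
\sum_{i\in N'\setminus\{\ell\}}e_i\le\alpha-1 .
\end{equation}
Agents outside $N'$ have $z_i=0$. Applying \eqref{eq:c}, \eqref{eq:z} and \eqref{eq:e} in this order, we get
\[
\sum_{i\in N}\bigl(z_i-\alpha(1-\tau_i)c_i\bigr)
\le\sum_{i\in N'}e_iz_i
\le\sum_{\ell\in N'}P_\ell\sum_{i\in N'\setminus\{\ell\}}e_i
\le(\alpha-1)P .\qedhere
\]
\end{proof}

With one category, the certificate can be chosen so that nothing is set aside. The same holds with several categories if there are enough agents.

\begin{lemma}\label{lem:slack}
For positive real category caps, $\rho=\alpha$ in each of the following cases:
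\begin{itemize}
\item[(a)] $h=1$ and $\sum_i k_{i1}\ge m$;
\item[(b)] $k_{ij}=k_j$ for all $i,j$, and $n>\sum_j(\lceil m_j/k_j\rceil-1)$.
\end{itemize}
\end{lemma}
\begin{proof}
Fix $u$. The constraints $x_i(C_j)\le k_{ij}$ imply all other capacity constraints, so some optimal certificate has $y$ supported on the sets $C_j$. Among such certificates, choose one that minimizes $\sum_{i,j}y_{iC_j}$. Let $N_j=\{i:y_{iC_j}>0\}$.

We claim that $\sum_{i\in N_j}k_{ij}<m_j$ for every $j$. Otherwise, lower $y_{iC_j}$ by a small $\varepsilon>0$ for all $i\in N_j$, and raise $p$ by $\varepsilon$ on $C_j$. This preserves feasibility and does not raise the cost, contradicting our choice.

In case (a), the claim gives $N_1\ne N$. In case (b), it gives $|N_j|\le\lceil m_j/k_j\rceil-1$ for all $j$. In both cases some agent $i$ lies in no $N_j$, so $p(g)\ge u_i(g)$ for all $g$. The reduction in Lemma~\ref{lem:reduce} preserves this property. The reduced certificate therefore has $P\ge1$, and all the $\tau_\ell$ vanish. Lemma~\ref{lem:key} and \eqref{eq:values} give $\OPT(u)\le\alpha W(u)$. Together with Lemma~\ref{lem:lower}, this proves $\rho=\alpha$.
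\end{proof}

\begin{lemma}\label{lem:evaluate}
In the setting of Theorem~\ref{thm:single}, $\alpha$ equals the value stated there.
\end{lemma}
\begin{proof}
Let $b=m-1$. Since $\delta_i(B)=k/|B|$, the number $\alpha$ is the maximum of $f(s)$ over integers $0\le s\le\min\{n-1,b\}$.

Extend $\varphi(b,s)$ to real $s\in(0,b]$ by the formula in \eqref{eq:phi}. The extension is continuous on $[0,b]$. For each integer $q\ge1$, it is affine on $[b/(q+1),b/q]$ and equals $b/q^2$ at $b/q$. Hence $f$ is monotone on each of these intervals, and
\[
f(b/q)=1+\frac{b(q-k)}{q^2+kb}.
\]
Cross-multiplying shows that
\[
f\bigl(b/(q+1)\bigr)\le f(b/q)\iff q(q+1-2k)\ge km\iff q\ge q^*.
\]
So $f$ is nondecreasing on $[0,b/q^*]$ and nonincreasing on $[b/q^*,b]$. Its maximum over the integers in $[0,b]$ is therefore at $\lfloor b/q^*\rfloor$ or $\lceil b/q^*\rceil$. Both are admissible, because $q^*\ge2k$ gives $\lceil b/q^*\rceil\le\lceil n/2\rceil\le n-1$.
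\end{proof}

The same argument covers unequal caps.

\begin{proposition}\label{prop:hetero}
Suppose there is one category, and the agents have positive integer caps $k^{(1)}\le\dots\le k^{(n)}$ with sum at least $m$. The price of cardinality is the maximum of
\[
\frac{1+s}{1+\sum_{i=1}^s k^{(i)}/a_i}
\]
over $0\le s\le n-1$ and positive integers $a_1,\dots,a_s$ with sum at most $m-1$.
\end{proposition}
\begin{proof}
The price is $\alpha$ by Lemma~\ref{lem:slack}(a). In \eqref{eq:alpha}, handing the sets, in order, to the $|T|$ agents with the smallest caps cannot increase the denominator.
\end{proof}

\section{Multiple Categories}\label{sec:multi}

With several categories, every agent may belong to one of the sets $N_j$ in the proof of Lemma~\ref{lem:slack}. The price can then exceed $\alpha$.

\subsection{Arbitrary Caps}

\begin{theorem}\label{thm:multi}
For any $n\ge2$, any category sizes and any feasible caps, the price of cardinality is $\max\{\alpha,\beta\}$, where
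\begin{align}
\alpha&=\max_{\substack{\sum_j s_j\le n-1\\ \sum_j b_j=m-1}}\ \frac{1+\sum_j s_j}{1+\sum_j k_j\,\varphi(b_j,s_j)},\label{eq:alphacat}\\[1ex]
\beta&=\max_{\sum_j(s_j+t_j)=n}\ \frac{\sum_j\bigl(s_j+\min\{t_j,1\}(1-b_j/m_j)\bigr)}{\sum_j k_j\bigl(\varphi(b_j,s_j)+t_j/m_j\bigr)}.\label{eq:betacat}
\end{align}
The variables are integers with $0\le s_j\le b_j\le m_j$ and $t_j\ge0$. The same formula gives $\rho$ for arbitrary positive real caps $k_j$.
\end{theorem}

In both formulas, $s_j$ agents are uniform on disjoint, nearly equal blocks that together contain $b_j$ goods of $C_j$. In \eqref{eq:alphacat}, all remaining agents want one common good. In \eqref{eq:betacat}, $t_j$ of the remaining agents are uniform on the whole of $C_j$.

We deduce the theorem from a statement about arbitrary capacity functions. In that setting, define
\begin{equation}\label{eq:beta}
\beta=\max\ \frac{\sum_i|F_i\cap A_i|/|F_i|}{\sum_i\delta_i(F_i)},
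\end{equation}
where the maximum is over allocations $(A_1,\dots,A_n)$ and nonempty, possibly overlapping sets $F_1,\dots,F_n\subseteq M$.

\begin{theorem}\label{thm:general}
For arbitrary capacity functions, $\rho=\max\{\alpha,\beta\}$, with $\alpha$ and $\beta$ given by \eqref{eq:alpha} and \eqref{eq:beta}. This value is attained by a profile in which every agent is uniform on a set. In particular, it is the exact price of agent-specific loopless matroid constraints when goods may be left unassigned.
\end{theorem}
\begin{proof}
For the lower bound, take a maximizer in \eqref{eq:beta} and make each agent $i$ uniform on $F_i$. Then $\OPT(u)$ is at least the numerator, and $W(u)$ is at most the denominator. Lemma~\ref{lem:lower} supplies the profile for $\alpha$.

For the upper bound, fix $u$ and use the notation introduced before Lemma~\ref{lem:key}. We claim that
\begin{equation}\label{eq:second}
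\sum_i\tau_iw_i(A_i)\le\beta\sum_i\tau_ic_i .
\end{equation}
This is trivial if $\theta=0$. Otherwise, let $F_i$ be a random set that equals $S$ with probability $|S|\,y_{iS}/w_i(M)$. These probabilities sum to one because the certificate is reduced. Moreover,
\[
\mathbb E\,\frac{|F_i\cap A_i|}{|F_i|}=\frac{w_i(A_i)}{w_i(M)},\qquad
\mathbb E\,\delta_i(F_i)=\frac{c_i}{w_i(M)}.
\]
Every outcome satisfies $\sum_i|F_i\cap A_i|/|F_i|\le\beta\sum_i\delta_i(F_i)$. Taking expectations and multiplying by $\theta$ gives \eqref{eq:second}.

Add \eqref{eq:second} to the inequality of Lemma~\ref{lem:key}. By \eqref{eq:values}, we obtain $\OPT(u)\le\max\{\alpha,\beta\}\,W(u)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
All agents have the same capacity function $r$ and the same $\delta$. We show that \eqref{eq:alpha} equals \eqref{eq:alphacat}, and that \eqref{eq:beta} equals \eqref{eq:betacat}.

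Take a maximizer in \eqref{eq:alpha}. The value $\delta(B_i)$ is a weighted average of the values $\delta(B_i\cap C_j)$ over the categories that meet $B_i$. We may therefore shrink each $B_i$ into one category. Let $s_j$ count the sets in $C_j$, choose an uncovered good $g$, and put $b_j=|C_j\setminus\{g\}|$. The sets in $C_j$ contribute at least $k_j\varphi(b_j,s_j)$ to the denominator, so \eqref{eq:alpha} is at most \eqref{eq:alphacat}. Conversely, every ratio in \eqref{eq:alphacat} is realized by splitting $b_j$ goods of $C_j$ as evenly as possible among $s_j$ agents, for each $j$ with $s_j>0$.

Now take a maximizer in \eqref{eq:beta}, and let
\[
\gamma_i(F)=\frac{|F\cap A_i|-\beta\,r(F)}{|F|}.
\]
Then $\sum_i\gamma_i(F_i)=0$, and any change of $F_i$ that does not decrease $\gamma_i$ yields another maximizer. Again $\gamma_i(F)$ is a weighted average of the values $\gamma_i(F\cap C_j)$, so we may assume that each $F_i$ lies in one category $C_j$. There are two cases.
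\begin{itemize}
\item If $|F_i\cap A_i|>\beta k_j$, replace $F_i$ by $F_i\cap A_i$. The numerator of $\gamma_i$ is positive and unchanged, and the denominator does not grow.
\item Otherwise, replace $F_i$ by $C_j$. Then $\gamma_i(C_j)\ge(|F_i\cap A_i|-\beta k_j)/m_j\ge\gamma_i(F_i)$.
\end{itemize}
In category $j$, let $s_j$ and $t_j$ count the agents in the first and second case. The sets of the first group lie inside their owners' bundles, so they are disjoint. Let $b_j$ be their total size. The second group owns at most $m_j-b_j$ goods of $C_j$. Thus the numerator in \eqref{eq:beta} is at most that in \eqref{eq:betacat}, and the denominator is at least that in \eqref{eq:betacat}.

Conversely, given the variables in \eqref{eq:betacat}, split $b_j$ goods of $C_j$ as evenly as possible among $s_j$ agents when $s_j>0$, and let each such agent's set $F_i$ be her block. Set $F_i=C_j$ for $t_j$ further agents, and if $t_j\ge1$, give one of them the other $m_j-b_j$ goods. Assign all leftover goods arbitrarily. The resulting ratio in \eqref{eq:beta} is at least the given ratio in \eqref{eq:betacat}.
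\end{proof}

For example, take three agents and two categories, each with six goods and cap $2$. The bound of \cite{LLS} is $3$. Theorem~\ref{thm:multi} gives $\alpha=45/26$ and $\beta=65/32$, so the price is $65/32$. It is attained when the three agents are uniform on $C_1$, on five goods of $C_1$, and on $C_2$.

With enough agents, the bound \eqref{eq:LLS} extends directly to several categories.

\begin{corollary}
If $n>\sum_j(\lceil m_j/k_j\rceil-1)$, the price of cardinality equals \eqref{eq:alphacat}, and is at most
\[
\frac12\bigl(1+\sqrt{1+L}\bigr),\qquad\text{where } L=\sum_j\frac{m_j}{k_j}-\frac1{\max_jk_j}.
\]
\end{corollary}
\begin{proof}
The equality follows from Lemma~\ref{lem:slack}(b). In \eqref{eq:alphacat} we have $\sum_jb_j/k_j\le L$. Let $s=\sum_js_j$. If $s=0$, the ratio is $1$. Otherwise \eqref{eq:phi} and the Cauchy--Schwarz inequality give $\sum_jk_j\varphi(b_j,s_j)\ge s^2/L$, and \eqref{eq:calc} applies.
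\end{proof}

The maxima in Theorem~\ref{thm:multi} can be evaluated without enumerating all choices of the variables.

\begin{proposition}\label{prop:compute}
The price of cardinality, and values of the variables that attain it in Theorem~\ref{thm:multi}, can be computed in time polynomial in $n$ and the binary length of $(m_j,k_j)_{j\le h}$.
\end{proposition}

The proof is in Appendix~\ref{app:compute}.

\subsection{Balanced Allocations}

An allocation is \emph{balanced} if every agent receives $\lfloor m_j/n\rfloor$ or $\lceil m_j/n\rceil$ goods from each category $C_j$. The \emph{price of balancedness} is the supremum of $\OPT(u)$ divided by the best balanced welfare, over all category sizes and profiles with $n$ agents and $h$ categories. For $h=1$ this is the notion of Bei et al.\ \cite{BLMS}.

\begin{theorem}\label{thm:balanced}
Let $n\ge2$. For one category, the price of balancedness is
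\[
\max_{s\in\{0,\dots,n-1\}}\frac{n(s+1)}{n+s^2}.
\]
For $h\ge2$ categories it is $\lambda n$, where $\nu=n/h$ and
\[
\lambda=\begin{cases}
1&\text{if }\nu\le1,\\[.5ex]
\bigl(\sqrt{\nu^2-\nu+1}-\nu+1\bigr)^2&\text{if }1<\nu\le2,\\[.5ex]
\dfrac{2}{\nu+\sqrt{2\nu-1}}&\text{if }2<\nu\le5/2,\\[2ex]
\displaystyle\max_{s\in\{1,2,\dots\}}\frac{s}{\nu+s(s-1)}&\text{if }\nu>5/2.
\end{cases}
\]
\end{theorem}
\begin{proof}
Use the real caps $k_j=m_j/n$. In each category the total capacity equals the number of goods. Any feasible $x$ can therefore be increased until $\sum_ix_i(g)=1$ and $x_i(C_j)=m_j/n$ for all $g,i,j$. It then lies in the polytope
\[
\Bigl\{x\ge0:\ \sum_ix_i(g)=1\ \ \forall g,\quad \lfloor m_j/n\rfloor\le x_i(C_j)\le\lceil m_j/n\rceil\ \ \forall i,j\Bigr\}.
\]
By total unimodularity, the vertices of this polytope are balanced allocations. So the best balanced welfare is at least $W(u)$. Equality holds when $n$ divides every $m_j$, since balanced and cardinal allocations then coincide. It thus suffices to show that $\rho$ never exceeds the stated value, and approaches it as the $m_j$ tend to infinity through multiples of $n$.

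For $h=1$, Lemma~\ref{lem:slack}(a) gives
\[
\rho=\max_{0\le s\le\min\{n,m\}-1}\ \frac{n(1+s)}{n+m\,\varphi(m-1,s)}.
\]
Since $m\,\varphi(m-1,s)$ is at least $s^2$ and tends to $s^2$, both assertions follow. For $h\ge2$, they are derived from Theorem~\ref{thm:multi} in Appendix~\ref{app:balanced}.
\end{proof}

With one category, the prices for $n=2,3,4,5$ are $4/3$, $3/2$, $8/5$ and $5/3$. The first of these is the value found in \cite{BLMS}.

\section{Discussion}

We have determined the utilitarian price of cardinality for all feasible parameters. Together with the egalitarian results of \cite{LLS}, this gives the exact value of both prices defined in that paper. The same argument yields the price of balancedness for all $n$ and $h$.

Some neighbouring problems are not covered. Lam, Li and Sun also ask about lower quotas, and Theorem~\ref{thm:balanced} treats only balanced quotas, in the worst case over category sizes. For general matroids we allow unassigned goods. Requiring a complete allocation permits negative dual prices, and the proof of Lemma~\ref{lem:key} then no longer applies. Finally, our proofs rely on additivity, and it would be interesting to find the exact price for submodular utilities.

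\appendix
\section{Omitted Proofs for Section~\ref{sec:multi}}

\subsection{Proof of Proposition~\ref{prop:compute}}\label{app:compute}

Let $\eta\ge0$ be rational. We have $\beta\ge\eta$ exactly when some choice of variables in \eqref{eq:betacat} makes the numerator minus $\eta$ times the denominator nonnegative. This difference is a sum with one term for each category.

Fix $j$, $s_j$ and $t_j$. If $s_j=0$, then $b_j=0$ is optimal. For $s\ge1$ and $q=\lfloor b/s\rfloor$,
\[
\varphi(b+1,s)-\varphi(b,s)=-\frac1{q(q+1)},
\]
which is nondecreasing in $b$. The term for category $j$ is therefore concave in $b_j$, and binary search finds its maximum. There are $O(hn^2)$ triples $(j,s_j,t_j)$. A dynamic program over the categories, whose state is the number of agents used, then maximizes the sum. The same test works for $\alpha$ after trying each of the $h$ possible vectors $(b_j)$.

By \eqref{eq:phi}, each ratio in \eqref{eq:alphacat} or \eqref{eq:betacat} is a quotient of nonnegative integers below $2^K$, for some polynomially bounded $K$. Distinct ratios thus differ by more than $2^{-2K}$. With $O(K)$ bisection steps we find $\eta$ with $\eta\le\beta<\eta+2^{-2K}$. The choice returned by the dynamic program at this $\eta$ has ratio at least $\eta$, so its ratio is $\beta$. We treat $\alpha$ in the same way. \qed

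\subsection{Proof of Theorem~\ref{thm:balanced} for $h\ge2$}\label{app:balanced}

Recall that $k_j=m_j/n$. Suppose first that $\nu\le1$. We always have $\OPT(u)\le n$, and the solution $x\equiv1/n$ gives $W(u)\ge1$. Making the agents uniform on $n$ distinct categories attains the ratio $n$.

From now on let $\nu>1$, let $\lambda$ be as in the theorem, and put
\[
D=1+(1-\sqrt\lambda)^2,\qquad E_s=s-\lambda s(s-1)\quad(s=0,1,2,\dots).
\]
The definition of $\lambda$ gives the following facts.
\begin{itemize}
\item[(i)] If $1<\nu\le2$, then $\sqrt\lambda$ is the positive root of $z^2+2(\nu-1)z-\nu$. This polynomial is negative at $2/3$ and positive at $1$, so $4/9<\lambda<1$. The equation rearranges to $1+(\nu-1)(D-1)=\lambda\nu$.
\item[(ii)] If $2<\nu\le5/2$, then $4/9\le\lambda<1$, and $\sqrt\lambda=2/(1+\sqrt{2\nu-1})$ is a root of $(\nu-1)z^2+2z-2$. Hence $D=\lambda\nu$.
\item[(iii)] If $\nu>5/2$, then $\max_sE_s=\lambda\nu$. Also $\lambda\le4/9$, because $s/(5/2+s(s-1))\le4/9$ is equivalent to $(4s-5)(s-2)\ge0$, which holds for all integers $s$.
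\end{itemize}
Note that $E_1=1\le D$, that $D-E_2=\sqrt\lambda(3\sqrt\lambda-2)$, and that $E_{s+1}-E_s=1-2\lambda s$. It follows that
\[
\Gamma:=\max\{D,\ \max_sE_s\}
\]
equals $D$ in cases (i) and (ii), and equals $\lambda\nu$ in cases (ii) and (iii).

A \emph{configuration} consists of nonnegative integers $s_j,t_j$ with $\sum_j(s_j+t_j)=n$, and reals $\xi_j\in[0,1]$ with $\xi_j>0$ whenever $s_j>0$. Reading $s_j^2/\xi_j$ as $0$ when $s_j=0$, define
\begin{align*}
R&=\frac{n\sum_j\bigl(s_j+\min\{t_j,1\}(1-\xi_j)\bigr)}{n+\sum_j(s_j^2/\xi_j-s_j)},\\
G_j&=s_j+\min\{t_j,1\}(1-\xi_j)-\lambda(s_j^2/\xi_j-s_j).
\end{align*}
Then $R-\lambda n$ has the same sign as $\sum_jG_j-\lambda n$.

\begin{claim}\label{cl:config}
Every configuration satisfies $R\le\lambda n$, and some configuration satisfies $R=\lambda n$.
\end{claim}
\begin{proof}
We first show that $G_j\le\Gamma$, omitting the index $j$.
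\begin{itemize}
\item If $s=0$, then $G\le\min\{t,1\}$. If $t=0$, then $G\le E_s$.
\item If $s=1$ and $t\ge1$, then $G=2+\lambda-(\xi+\lambda/\xi)\le D$, with equality at $\xi=\sqrt\lambda$.
\item If $s\ge2$ and $t\ge1$, then $G=s+1+\lambda s-(\xi+\lambda s^2/\xi)$. When $s\sqrt\lambda\ge1$, this is largest at $\xi=1$, so $G\le E_s$. Otherwise $(s+2)\sqrt\lambda\le2s\sqrt\lambda<2$, and
\[
G\le s+1+\lambda s-2s\sqrt\lambda=E_{s+1}-s\sqrt\lambda\bigl(2-(s+2)\sqrt\lambda\bigr)\le E_{s+1}.
\]
\end{itemize}
In cases (ii) and (iii), this gives $\sum_jG_j\le h\lambda\nu=\lambda n$.

In case (i), let $n_j=s_j+t_j$. The bounds above show that $G_j$ is at most $0$, $1$ or $D$ when $n_j=0$, $n_j=1$ or $n_j\ge2$, respectively. Since $1\le D\le2$, we always have $G_j\le1+(n_j-1)(D-1)$. Summing gives $\sum_jG_j\le h+(n-h)(D-1)=\lambda n$.

Equality is attained as follows.
\begin{itemize}
\item In case (i), use $(s_j,t_j,\xi_j)=(1,1,\sqrt\lambda)$ in $n-h$ categories, and $(1,0,1)$ in the other $2h-n$.
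\item In case (ii), use $s_j=1$ and $\xi_j=\sqrt\lambda$ in every category, with any $t_j\ge1$ of sum $n-h$.
\item In case (iii), let $s$ attain the maximum that defines $\lambda$. It minimizes $\nu/s+s$, so $s\le\lceil\sqrt\nu\rceil\le\nu$. Use $s_j=s$ and $\xi_j=1$ in every category, with any $t_j$ of sum $n-hs$.\qedhere
\end{itemize}
\end{proof}

For the lower bound, take a configuration with $R=\lambda n$ and set $b_j=\lfloor\xi_jm_j\rfloor$. As all $m_j$ tend to infinity, these variables become admissible in \eqref{eq:betacat}, and their ratio tends to $R$.

For the upper bound, \eqref{eq:phi} shows that each ratio in \eqref{eq:betacat} is at most the value $R$ of the configuration with $\xi_j=b_j/m_j$. Thus $\beta\le\lambda n$.

Similarly, each ratio in \eqref{eq:alphacat} is at most $n(1+\sum_js_j)/(n+\sum_js_j^2)$, where $\sum_js_j\le n-1$. Obtain $(s_j')$ by adding one to a smallest coordinate of $(s_j)$. Since $h\ge2$,
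\[
\sum_js_j'(s_j'-1)=\sum_js_j^2-\sum_js_j+2\min_js_j\le\sum_js_j^2 .
\]
The ratio is therefore at most the value $R$ of a configuration with these $s_j'$, with all $\xi_j=1$, and with any $t_j$ of sum $n-\sum_js_j'$. Claim~\ref{cl:config} gives $\alpha\le\lambda n$. By Theorem~\ref{thm:multi}, $\rho\le\lambda n$ for all category sizes, which completes the proof. \qed

\end{document}
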